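# Tree Kernels Work and Continuous Kernels Do Not: Gaussian Processes for Contextual Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Most Lipschitz bandit algorithms treat the bins of a partition as unrelated arms. Wang, Ye, Geng and Rudin observed that a partition defines a Gaussian process (GP) with a discontinuous kernel, and proposed softening this kernel and acting on the posterior. We show that acting on the posterior is sound, and that softening the kernel is not.

For one fixed tree kernel on any doubling space, posterior intervals widened by $O(\sqrt{\log t})$ cover any Lipschitz reward under any adaptive design. Thompson sampling from the exact posterior has frequentist regret $T^{(d_z+1)/(d_z+2)+o(1)}$, where $d_z$ is the contextual zooming dimension.

In contrast, on $[0,1]^d$ with $d\ge7$, **every** continuous kernel gives contextual GP-UCB linear worst-case regret, for any regularizer and any nondecreasing schedule of widths. Thompson sampling then has regret $\Omega(T/\sqrt{\log T})$. Even a continuous kernel designed for the horizon has regret $\Omega(T^{1-8/d^2})$. A continuous index with near-optimal regret does exist: it averages posteriors instead of kernels.

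## 1 Introduction

In a stochastic Lipschitz bandit problem, the learner knows only that similar decisions in similar situations have similar rewards. A clinic, for example, may have to choose for each patient between a standard treatment and a new one whose effect varies gradually with the patient's measurements.

The classical algorithms partition the space and refine the partition where rewards look high [2, 3, 4]. Another line of work places a GP prior on the reward and acts on the posterior [5, 6, 7]. A posterior shares information between nearby points and needs no refinement rule. Its standard guarantees, however, require the reward to be drawn from the prior or to lie in the kernel's reproducing kernel Hilbert space (RKHS).

Wang, Ye, Geng and Rudin [1] connected the two approaches. They identified the confidence term of their TreeUCB algorithm with the posterior deviation of a GP whose kernel indicates membership in a common bin. They then proposed a softened kernel, so that bins could inform each other without any assumption beyond Lipschitz continuity. They gave no regret guarantee for this index. We study the question behind their proposal: *which GP posteriors can be trusted when the reward is only Lipschitz?*

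**Relation to prior work:** The standard frequentist analysis of GP Thompson sampling assumes an RKHS reward and inflates the variance by the information gain [7]. Without inflation, even linear Thompson sampling can fail [8]. For Lipschitz rewards on an interval, Grant and Leslie [9] prove Bayesian regret $O(T^{5/6})$ and note the lack of tools for frequentist bounds. Gaussian priors on trees appear in [10], also with Bayesian guarantees. The sampler in [11] uses clipped samples inside the zooming algorithm. To our knowledge, no frequentist zooming bound was known for sampling from an exact GP posterior.

On the negative side, LinUCB can fail under misspecification for particular feature maps [12], and nearly degenerate designs can amplify noise [13]. For kernels, the known remedies enlarge the confidence width or eliminate arms in phases [14], or fit separate regressions on regions [15]. Our lower bound needs no special features. It assumes neither stationarity nor any modulus of continuity.

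We use several known ideas. Positivity of the weights for ultrametric covariances is classical [16]. Charging pessimistic rounds to plays near the optimum follows Agrawal and Goyal [17]. The lower bound uses the smoothing property of the Radon transform [18] and Maurey's sampling argument. A topological obstruction to multivariate interpolation goes back to Mairhuber [19].

Our contributions are as follows. **1)** We prove that a multiscale version of the hard kernel of [1] gives valid intervals and zooming regret, for both UCB and exact Thompson sampling. **2)** We prove that no continuous kernel does so in dimension seven or more. **3)** We give a way of softening that keeps the guarantee.

## 2 Main results

### 2.1 The Gaussian process framework

Let $\mathcal X$ be a doubling metric space of diameter at most 1, and let $\mathcal F$ be the class of 1-Lipschitz functions $f:\mathcal X\to[-1,1]$.

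Round $t$ offers a set $\mathcal X_t\subseteq\mathcal X$ and a default action with known reward $b_t\in[-2,2]$. We write $b_t=-\infty$ if there is no default, and at least one action is always available. The offers are arbitrary, fixed in advance, and revealed one round at a time. Playing $x_t\in\mathcal X_t$ reveals $f(x_t)+\epsilon_t$, where $f\in\mathcal F$ and $\epsilon_t$ is conditionally centered and 1-sub-Gaussian. The default reveals nothing.

Let $f_t^*=\max(b_t,\sup_{\mathcal X_t}f)$. The regret $r_t$ is $f_t^*$ minus the mean reward of the chosen action, and $R_T=\sum_{t\le T}r_t$. The contextual problem of [1] is the case $\mathcal X=\mathcal Z\times\mathcal A$, $\mathcal X_t=\{z_t\}\times\mathcal A$, $b_t=-\infty$.

Consider a centered GP with kernel $k$, RKHS $\mathcal H$ and noise parameter $\lambda>0$. A *design* is a finite list $D=(x_i)$ of points. Put
$$\langle u,v\rangle_D=\langle u,v\rangle_{\mathcal H}+\lambda^{-1}\sum_i u(x_i)v(x_i).$$
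The posterior covariance $k_D$ is the reproducing kernel of this inner product. The posterior deviation $\sigma_D$ and the posterior mean $\mu_D[y]$ for data $y$ satisfy
$$\sigma_D(x)=\max_{\|u\|_D\le1}u(x),\qquad \langle\mu_D[y],v\rangle_D=\lambda^{-1}\sum_i y_iv(x_i)\quad(v\in\mathcal H).\tag{1}$$
We write $\mu_t,\sigma_t$ for the posterior given the data before round $t$.

**Definition 1 (Tree kernel).** Fix nested partitions $\mathcal P_0=\{\mathcal X\},\mathcal P_1,\dots$ in which each region of depth $j$ has diameter at most $2^{-j}$ and at most $K$ children. The doubling property provides such a sequence. Let $p_j(x)$ be the region of $\mathcal P_j$ containing $x$. The *tree kernel* is
$$k(x,x')=\sum_{j\ge0}4^{-j}\,\mathbb I[p_j(x)=p_j(x')].$$
Regions at different depths are regarded as distinct, and $s_P=2^{-j}$ for $P\in\mathcal P_j$.

**Definition 2 (Zooming bound).** A region $P\in\mathcal P_j$ is *near-optimal* if $j=0$, or if for some $t\le T$ it contains an $x\in\mathcal X_t$ with $f_t^*-f(x)\le2^{-j}$. Let $N_j$ count these regions, and put
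$$\Psi_T=\min_{J\ge0}\Big\{T2^{-J}+\sum_{j\le J}2^jN_j\Big\}.$$

If $N_j=O(2^{jd_z})$, then $\Psi_T=O(T^{(d_z+1)/(d_z+2)})$. This is the rate of contextual zooming, and its exponent cannot be improved in general [4]. On $[0,1]^d$ one can always take $d_z=d$.

> **Algorithm 1 (GP-UCB and GP-TS).** Parameters: $k$, $\lambda$, and widths $\beta_t$. In round $t$:
>
> 1. Form $\hat{\mathcal X}_t$ by keeping, according to a fixed rule, one point of $\mathcal X_t$ from each region of depth $\lceil\log_2t\rceil$ that meets $\mathcal X_t$.
> 2. For UCB, score these points by $\mu_t+\beta_t\sigma_t$. For TS, draw $g_t$ from the posterior and score them by $\mu_t+\beta_t(g_t-\mu_t)$.
> 3. Give the default the score $b_t$, and play an action of highest score.

Step 1 makes the maximization finite and costs at most $1/t$ in round $t$.

**Theorem 1.** *Use the tree kernel with $\lambda=1$. There is a constant $C$, depending only on $K$, such that the following hold with $\beta_t=C\sqrt{\log(t+1)}$.*

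*(a) Under any rule for choosing the points, for each $t$, with probability at least $1-(t+1)^{-2}$,*
$$|f(x)-\mu_t(x)|\le\beta_t\sigma_t(x)\quad\text{for all }x\in\mathcal X.$$

*(b) GP-UCB has $\mathbb ER_T\le\operatorname{polylog}(T)\,\Psi_T$.*

Part (a) has no diameter bonus and no information-gain factor, although $f$ need not lie in $\mathcal H$. To prove it, we first describe the posterior weights.

Fix a design $D$ of $n$ points and a point $x$. Put $w=k_D(x,\cdot)$ and $\sigma^2=w(x)$, so that $\mu_D[y](x)=\sum_iw(x_i)y_i$. For a region $P$, let $n_P$ count the design points in $P$, and put
$$W_P=\sum_{x_i\in P}w(x_i),\qquad e_P=\mathbb I[x\in P]-W_P,\qquad a_j=e_{p_j(x)}.$$

**Claim 1.** *For the tree kernel with $\lambda=1$:*

1. *$0\le w\le\sigma^2$ and $W_{\mathcal X}\le1$.*
2. *$\sum_{P\in\mathcal P_j,\,P\not\ni x}W_P\le a_j\le\min(1,4^j\sigma^2)$.*
3. *The oscillation of $w$ on $P$ is at most $s_P^2W_P$ if $x\notin P$, and at most $s_P^2$ if $x\in P$.*
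4. *If $x\in P$, then $1/(n+1)\le\sigma^2\le s_P^2+1/n_P$.*
5. *If $x\in P$, then $\|w\mathbb I_P\|_D^2\le\sigma^2+\sigma^4/s_P^2$.*

*Proof.* The space $\mathcal H$ consists of the functions $u_\theta=\sum_P\theta_P\mathbb I_P$ with $\sum_P\theta_P^2/s_P^2<\infty$. The squared norm is the least value of this sum. Applying the reproducing property of $w$ to $k(x',\cdot)$ gives
$$w=\sum_Ps_P^2e_P\mathbb I_P.\tag{2}$$

Minimize the strictly convex energy $\sum_P\theta_P^2/s_P^2+\sum_iu_\theta(x_i)^2$ subject to $u_\theta(x)=\sigma^2$. The coefficients in (2) satisfy the Lagrange condition $\theta_P/s_P^2+W_P=\mathbb I[x\in P]$. They are therefore the unique minimizer, and their energy is $\sigma^2$.

Now clip to $[0,\sigma^2]$ every partial sum of coefficients along a path from the root. This preserves the constraint and increases no term of the energy. By uniqueness, all partial sums already lie in $[0,\sigma^2]$. Their limits are the values of $w$, and the sum at the root is $1-W_{\mathcal X}$. This proves item 1.

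Item 2 follows because $a_j\in[0,1]$ and $\sum_j4^{-j}a_j=w(x)=\sigma^2$. Item 3 follows from (2): for $P'$ below $P$ we have $|e_{P'}|\le1$, and $e_{P'}\in[-W_P,0]$ if $x\notin P$.

For item 4, test (1) with a constant function, and note that $1\ge W_P\ge n_P(\sigma^2-s_P^2)$. For item 5, represent $w\mathbb I_P$ by keeping the coefficients strictly below $P$ and using the partial sum at $P$ as the coefficient of $P$. ∎

The *level* of $\sigma$ is the least $j\ge0$ with $2^{-j}\le\sigma$. Since $\sigma^2\le4/3$, we have $2^{-j}\le\sigma<2^{1-j}$.

Fix $T\ge2$ and put $J_0=\lceil2\log_2T\rceil$. Let $S_P$ be the sum of the noise terms observed in $P$. Let $G_t$ be the event that, for the data before round $t$, every $|\epsilon_i|\le L$ and $|S_P|\le L\sqrt{n_P}$ for all $P$ of depth at most $J_0$. By the sub-Gaussian martingale bound and a union bound over regions and counts, some $L=O_K(\sqrt{\log T})$ makes $G_1,\dots,G_T$ all hold with probability at least $1-T^{-2}$.

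For an integer $m\ge0$ and a region $A$, let $\mathcal Q(A)$ be the set of regions $2m$ levels below $A$. Put
$$Y_A(t)^2=\sum_{P\in\mathcal Q(A)}S_P^2/n_P.$$
Here and below, regions without data are omitted from noise sums.

**Lemma 1 (The error is local).** *Let $2^m\le T$ and $t\le T$. Let $j$ be the level of $\sigma_t(x)$, and put $j'=\max(j-m,0)$ and $A=p_{j'}(x)$. On $G_t$,*
$$|f(x)-\mu_t(x)|\le\big(16+Y_A(t)+15KL2^{-m}\big)\,\sigma_t(x).$$

*Proof.* **Bias.** Choose a point in each region and telescope the values of $f$. This gives $f=\sum_P\theta_P\mathbb I_P$ with $|\theta_P|\le2s_P$. By Claim 1(2),
$$\Big|f(x)-\sum_iw(x_i)f(x_i)\Big|=\Big|\sum_P\theta_Pe_P\Big|\le4\sum_{i\ge0}\min(2^{-i},2^i\sigma^2)\le16\sigma.$$

**Noise.** Call the siblings of $p_1(x),\dots,p_{j'}(x)$ *side regions*. They partition $\mathcal X\setminus A$. If there are any, then $j'=j-m$, so $2^{j'}\sigma<2^{1-m}$.

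Put $\bar w_P=W_P/n_P$ and $\Delta_P=\sum_{P'}(\bar w_{P'}-\bar w_P)S_{P'}$, where $P'$ runs over the children of $P$. Telescoping down to depth $J_0$ gives
$$\sum_iw(x_i)\epsilon_i=\sum_{P\in\mathcal Q(A)}\bar w_PS_P+\sum_{P\text{ side}}\bar w_PS_P+\sum_P\Delta_P+\sum_i\big(w(x_i)-\bar w_{p_{J_0}(x_i)}\big)\epsilon_i.$$
The third sum is over regions of depth less than $J_0$ that lie at or below a side region or a member of $\mathcal Q(A)$. The members of $\mathcal Q(A)$ have depth at most $J_0$, because $\sigma\ge T^{-1/2}$. We bound the four sums in absolute value.

The first is at most $Y_A\sigma$ by Cauchy–Schwarz, since $\sum_Pn_P\bar w_P^2\le\sum_iw(x_i)^2\le\sigma^2$.

A side region of depth $i$ has $|\bar w_PS_P|\le L\sqrt{\bar w_PW_P}\le L2^i\sigma^2$. So the second sum is at most $4KL2^{-m}\sigma$.

For the third, $n_{P'}|\bar w_{P'}-\bar w_P|\le W_P$, and $|\bar w_{P'}-\bar w_P|$ is at most the oscillation of $w$ on $P$. Taking the geometric mean and using Claim 1(3),
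$$|\Delta_P|\le KL\,s_P\big(W_P+\mathbb I[x\in P]\big).$$
At depths $i<j+m$ only regions outside $A$ occur, and their total weight is at most $a_{\min(i,j')}$. If present, they contribute at most $3KL2^{j'}\sigma^2\le6KL2^{-m}\sigma$. Depths $i\ge j+m$ contribute at most $2KL\sum_{i\ge j+m}2^{-i}\le4KL2^{-m}\sigma$.

The fourth sum is at most $TL4^{-J_0}\le L2^{-m}\sigma$. ∎

The next lemma is a local counterpart of the point scattering inequalities of [1]. Sums involving $x_t$ are over rounds in which a point is played.

**Lemma 2 (Local point scattering).** *Under any rule for choosing the points:*

*(a) If $A\in\mathcal P_i$ and $l\ge0$ is an integer, at most $(4K)^{l+1}4^i$ rounds have $x_t\in A$ and $\sigma_t(x_t)\ge2^{-i-l}$.*

*(b) For $\beta\ge2$, $\ \sum_{t\le T}\sigma_t(x_t)\,\mathbb I[r_t\le\beta\sigma_t(x_t)]\le\beta^{O_K(1)}\Psi_T$.*

*Proof.* By Claim 1(4), once a region of depth $i+l+1$ holds $4^{i+l+1}$ points, we have $\sigma_t<2^{-i-l}$ on it. There are at most $K^{l+1}$ such regions in $A$. This proves (a).

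For (b), put $l=\lceil\log_2(2\beta)\rceil$. Give a contributing round the label $i=\max(j-l,0)$, where $j$ is the level of $\sigma_t(x_t)$. Then $p_i(x_t)$ is near-optimal and $2^{-i-l}\le\sigma_t(x_t)<2^{1-i}$. By (a), label $i$ contributes at most $2(4K)^{l+1}2^iN_i$. The labels above $J$ together contribute at most $T2^{-J}$. ∎

#### Proof of Theorem 1

Apply Lemma 1 with $m=0$, in which case $Y_A\le L$. On $G_t$,
$$|f-\mu_t|\le\beta_0\sigma_t,\qquad\beta_0:=16+16KL.\tag{3}$$
Taking $T=t+1$ gives (a).

When (a) holds in round $t$, GP-UCB either takes the default and has $r_t\le1/t$, or it has $r_t\le2\beta_t\sigma_t(x_t)+1/t\le3\beta_T\sigma_t(x_t)$. Lemma 2(b) bounds the total over these rounds. The remaining rounds cost $O(1)$ in expectation. ∎

### 2.2 Exact Thompson sampling

**Theorem 2.** *Use the tree kernel with $\lambda=1$ and $\beta_t\equiv1$, so that GP-TS samples from the exact posterior. For every $\varepsilon>0$, every $f\in\mathcal F$ and every sequence of offers,*
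$$\mathbb ER_T\le C(K,\varepsilon)\,T^{\varepsilon}\,\Psi_T.$$

Without inflation, the probability of an optimistic sample can be polynomially small. The coefficient of $Y_A$ in Lemma 1 is exactly one, and this lets us control the expected inverse of that probability.

Fix $\varepsilon\le1$. Let $E_t$ be the event that $|g_t-\mu_t|\le L'\sigma_t$ on $\hat{\mathcal X}_t$, and write $\mathbb P_t$ for probability given the past. Since $|\hat{\mathcal X}_t|\le T^{O_K(1)}$, we can choose $L'=O_K(\sqrt{\log T})$ such that
$$\mathbb P_t(E_t^c)+e^{-L'^2/2}\le T^{-3}e^{-\beta_0^2/2}.\tag{4}$$
Put $\beta=\beta_0+L'$. On $G_t\cap E_t$ we have $|g_t-f|\le\beta\sigma_t$ on $\hat{\mathcal X}_t$. Below, $m$ is a large constant depending on $K$ and $\varepsilon$, and $T$ is large in terms of $m$.

Let $I$ be the deterministic set of rounds in which a best point $x_t^*$ of $\hat{\mathcal X}_t$ has $f(x_t^*)>b_t$. For $t\in I$, put $\sigma_t^*=\sigma_t(x_t^*)$, and let $A_t$ be the region that Lemma 1 assigns to $x_t^*$. Define
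$$O_t=\{g_t<f(x_t^*)\text{ on }\hat{\mathcal X}_t\setminus A_t\},\qquad H_t=\{x_t\in A_t,\ \sigma_t(x_t)\ge\sigma_t^*/\beta\},$$
$$V_A(t)=\mathbb I[G_t]\exp\big(\tfrac12\min(Y_A(t),\beta_0)^2\big).$$

**Claim 2.** *For $t\in I$, on $G_t$, we have $\mathbb P_t(O_t)\le T^\varepsilon V_{A_t}(t)\,\mathbb P_t(H_t)+T^{-2}$.*

*Proof.* Write $x^*,\sigma,A$ for $x_t^*,\sigma_t^*,A_t$. Given the values of $g_t$ on $\hat{\mathcal X}_t\setminus A$, the law of $g_t(x^*)$ is $N(\mu_t(x^*)+\zeta,\tau^2)$, where $\zeta\sim N(0,\sigma^2-\tau^2)$. Here $\tau$ is the maximum in (1) over functions that vanish on $\hat{\mathcal X}_t\setminus A$.

If $A$ is the root, then $\tau=\sigma$. Otherwise $s_A>2^{m-1}\sigma$, and Claim 1(5) gives $\tau^2\ge\sigma^2/(1+4^{1-m})$. In both cases $\zeta\ge-2^{1-m}L'\sigma$ except with probability $e^{-L'^2/2}$.

Suppose that $\zeta$ obeys this bound. By Lemma 1 and (3), for large $T$,
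$$\frac{f(x^*)+\sigma-\mu_t(x^*)-\zeta}{\tau}\le\min(Y_A(t),\beta_0)+O_K\big(2^{-m}\sqrt{\log T}\big).$$
A standard normal exceeds $a\ge0$ with probability at least $(2\pi)^{-1/2}e^{-(a+1)^2/2}$. Hence $g_t(x^*)\ge f(x^*)+\sigma$ has conditional probability at least $T^{-O_K(2^{-m})}/V_A(t)$. We choose $m$ so that this is at least $T^{-\varepsilon}/V_A(t)$.

If this event, $O_t$ and $E_t$ all occur, the winner is a point $x_t\in A$ with $g_t(x_t)\ge f(x_t)+\sigma$. So $H_t$ occurs, and
$$\mathbb P_t(H_t)\ge\frac{\mathbb P_t(O_t)-e^{-L'^2/2}}{T^\varepsilon V_A(t)}-\mathbb P_t(E_t^c).$$
Rearranging and using (4) proves the claim. ∎

**Claim 3.** *For each fixed region $A$, $\ \mathbb E\max_{t\le T}V_A(t)\le\operatorname{polylog}(T)$, uniformly in $A$.*

*Proof.* For each $\theta\in\mathbb R^{\mathcal Q(A)}$, the process $\exp\sum_P(\theta_PS_P-\theta_P^2n_P/2)$ is a nonnegative supermartingale starting at 1. Let $\Theta$ consist of $0$ and the numbers $\pm(1+1/\beta_0)^i$, $i\in\mathbb Z$, with absolute value in $[1/(2T),L]$. Then $|\Theta|=O_K(\log^{3/2}T)$.

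On $G_t$ we have $|S_P/n_P|\le L$. If $|S_P/n_P|<1/T$, take $\theta_P=0$. Otherwise round $S_P/n_P$ toward zero to a point $\theta_P\in\Theta$. For $T\ge K^{2m}$, the exponent of the supermartingale is then at least
$$\tfrac12(1-\beta_0^{-2})Y_A(t)^2-\frac{K^{2m}}{2T}\ \ge\ \tfrac12\min(Y_A(t),\beta_0)^2-1.$$
Ville's maximal inequality and a union bound give $\mathbb P(\max_tV_A(t)\ge a)\le e|\Theta|^{K^{2m}}/a$. Integrate this over $1\le a\le e^{\beta_0^2/2}$. ∎

#### Proof of Theorem 2

Rounds in which $G_t\cap E_t$ fails cost $O(1)$ in expectation. Consider any other round.

If the winning score is at least $\max(b_t,\max_{\hat{\mathcal X}_t}f)$, then $r_t\le1/t$ or $r_t\le3\beta\sigma_t(x_t)$. Otherwise $t\in I$, the event $O_t$ occurs, and
$$r_t\le1/t+\beta\sigma_t^*+\beta\sigma_t(x_t),$$
where the last term is absent if the default is played. In this case $r_t\le3\beta\sigma_t(x_t)$ or $r_t\le3\beta\sigma_t^*$. By Lemma 2(b), it remains to bound
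$$\Sigma=\mathbb E\sum_{t\in I}\sigma_t^*\,\mathbb I[G_t\cap O_t].$$

If $A_t$ has depth $i$, then $2^{-i-m}\le\sigma_t^*<2^{1-i}$. Moreover $A_t$ is near-optimal, because for $i>0$ we have $f_t^*-f(x_t^*)\le1/t\le\sigma_t^*\le2^{-i}$.

Rounds with $i>J$ contribute at most $T2^{-J}$. To the others we apply Claim 2. By Lemma 2(a), at most $\operatorname{polylog}(T)\,4^i$ rounds have both $A_t=A$ and $H_t$, for each $A\in\mathcal P_i$. The near-optimal regions are deterministic, so
$$\Sigma\le1+T2^{-J}+T^\varepsilon\operatorname{polylog}(T)\sum_{i\le J}\ \sum_{A\in\mathcal P_i\text{ near-optimal}}2^i\,\mathbb E\max_tV_A(t).$$
Apply Claim 3, minimize over $J$, and halve $\varepsilon$. ∎

### 2.3 Every continuous kernel fails

Now let $\mathcal X=[0,1]^d$ with the sup norm. For $\alpha>1$, let $\mathcal F_\alpha$ consist of those $f\in\mathcal F$ whose partial derivatives of order less than $\alpha$ are bounded by 1, with the top-order ones Hölder of exponent $\alpha+1-\lceil\alpha\rceil$ and constant 1. Put $\mathcal F_1=\mathcal F$.

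A *tuning* is a value $\lambda>0$ and a deterministic sequence $0<\beta_1\le\dots\le\beta_T$, chosen with knowledge of $T$. Let $\mathcal R_T$ be the worst-case expected regret of Algorithm 1 over instances with $|\mathcal X_t|\le1$. In these instances the learner at most chooses between one point and a known default. Put $\Gamma=1$ for GP-UCB and $\Gamma=\sqrt{2\log T}$ for GP-TS.

**Theorem 3.** *Let $d\ge7$ and let $k$ be a continuous kernel on $[0,1]^d$. The following hold for all $T\ge4$ and all tunings.*

*(a) $\mathcal R_T\ge cT/\Gamma$, where $c>0$ depends only on $k$. For $1\le\alpha<d/2-2$, this remains true for rewards in $\mathcal F_\alpha$, with $c=c(k,\alpha)$.*

*(b) Suppose $k(x,x')=k_0((x-x')/h)$, where $k_0$ has a continuous positive spectral density. Then for Lipschitz rewards $c$ can be chosen independently of the length scale $h\in(0,1]$. This covers the Matérn and squared exponential kernels.*

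*(c) $\mathcal R_T\ge c_dT^{1-\gamma_d}/\Gamma$, where $c_d>0$ depends only on $d$, and*
$$\gamma_d=\frac{2(d-3)}{(d-q)\,(d(q-1)+4)}<\min\Big\{\frac8{d^2},\frac1{d+2}\Big\},\qquad q=\lceil d/2\rceil.$$

The tree kernel has regret at most $T^{1-1/(d+2)+o(1)}$ on the same instances. So by (c), a continuous kernel is polynomially worse even if it is redesigned for each horizon. The range of $\alpha$ in (a) comes within two derivatives of the RKHS regime: for $\alpha>d/2$, the class $\mathcal F_\alpha$ is bounded in a Matérn RKHS, where the analysis of [20] gives sublinear regret.

The idea is that averaging along a typical hyperplane smooths any bounded function. The prior therefore believes that a slope measured across a thin slab persists well outside it. A Lipschitz function with tiny, well-separated bumps can fake a steep slope. Continuity guarantees that points exist at the required positions in the slab.

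Put $n=\lfloor T/4\rfloor$. Suppose that $\mathcal R_T\le\delta n/(10\Gamma)$ on $\mathcal F_\alpha$, where $0<\delta\le1/8$. We will bound $\delta$ from below.

**Claim 4.** *There are $\bar\beta>0$, $\lambda'\in[1/16,1]$ and $M\in[1/(2\delta),T]$ such that the GP with kernel $\bar\beta^2k$ and noise parameter $\lambda'$ has $\sigma_\emptyset\ge7/8$ and the following properties.*

**(V)** *Its intervals are valid: $|f-\mu_D[f]|\le\sigma_D+\delta$ for all $f\in\mathcal F_\alpha$ and all $|D|\le M$.*

**(S)** *Its intervals shrink: if $r\in[2\delta,1]$ and $\sigma_{(x_1,\dots,x_{i-1})}(x_i)>r$ for $i=1,\dots,p$, then $p\le\delta M/r$.*

*Proof.* Put $\bar\beta=\Gamma\beta_{2n}$ and multiply both $k$ and $\lambda$ by $\bar\beta^2$. Means are unchanged and deviations are multiplied by $\bar\beta$. In these units:

- in rounds $t\le2n$, the score is at most $\mu_t+\sigma_t$ with probability at least $1-1/T$;
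- in later rounds, the score is at least $\mu_t+\sigma_t/\Gamma$ with probability at least $1/7$.

We use three kinds of instance. Unused rounds offer only a default.

First, suppose that $|D|\le n$ and $\mu_D[f](x)+\sigma_D(x)<f(x)-\delta$. With zero noise, offer the points of $D$ with no default. Then offer $x$ against the default $f(x)-\delta$ for $n$ rounds. With probability at least $3/4$ the learner always takes the default, so its expected regret is at least $3\delta n/4$. This is a contradiction. Applying the same argument to $-f$ proves (V) for $|D|\le n$.

Second, suppose that $\lambda<1/16$. Take $f\equiv1/2$ with rewards $\pm1$, and force one play at a point $x$. With probability $1/4$ the reward is $-1$, and then $\mu(x)+\sigma(x)\le\sqrt\lambda<1/4$. Offering $x$ against the default $1/4$ for $n$ rounds gives expected regret at least $3n/64$. This is a contradiction, so $\lambda\ge1/16$.

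Third, take a sequence as in (S), with $r\ge\delta$ and $p\le2n$. Let $f\equiv0$ with zero noise. After round $2n$, offer the points in order against the default $r/\Gamma$. Skipping a point only increases later deviations, so each point is played with probability at least $1/7$. Hence $p\le0.7\,\delta n/r$. This is less than $2n$, so no longer sequence exists.

Now regard $\lceil\lambda\rceil$ repeated observations as one. Put $\lambda'=\lambda/\lceil\lambda\rceil$ and $M=n/\lceil\lambda\rceil$. Property (V) follows. Expand a sequence as in (S) into single observations. Before each of them, $\sigma^{-2}<r^{-2}+(\lceil\lambda\rceil-1)/\lambda\le2r^{-2}$. Since $0.7\sqrt2<1$, property (S) follows.

Finally, (V) with $f\equiv1$ gives $\sigma_\emptyset\ge7/8$. Then (S) with $p=1$ and $r=1/2$ gives $M\ge1/(2\delta)$. ∎

From now on, norms and posteriors refer to the GP of Claim 4.

**Lemma 3 (Slab inequality).** *Let $4\le q<d$, and let $Q=x^0+[-\ell,\ell]^d\subseteq[0,1]^d$. Let $B$ be a design with $|B|\le M/4$. Let $\kappa\ge\max(\ell,\delta)$ satisfy $\sigma_B\le\kappa$ on $Q$. Suppose that $u_0,\dots,u_q\in\mathcal H$ satisfy $\|u_i\|_B\le R$ and, on $Q$,*
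$$|u_0(x)-1|\le\tfrac1{10},\qquad\big|u_i(x)-(x-x^0)_i/\ell\big|\le\tfrac1{10}\quad(1\le i\le q).\tag{5}$$
*Then*
$$\ell^\alpha M^{\frac12-\frac{\alpha}{d-q}}\le C(d,\alpha)\,(\kappa R)^{\frac{q-1}{q-3}}.\tag{6}$$

#### Proof of (6)

The constants $c,C$ depend only on $d$ and $\alpha$. By (1) and (5), $\kappa R\ge0.9$. For a large constant $C_1$ and a small constant $c_1$, put
$$\eta=C_1R/\sqrt M,\qquad\eta'=c_1(\kappa R)^{-2/(q-3)}.$$
If $\eta>\eta'$, then (6) follows from $\ell^\alpha\le\kappa$. So assume $\eta\le\eta'$.

**Step 1: separated slices.** A *slice* of $Q$ is obtained by fixing the last $d-q$ coordinates. Put $\rho=c\ell M^{-1/(d-q)}$. A grid of spacing $3\rho$ gives at least $2M$ slices, and each point of $B$ is within distance $\rho$ of at most one of them. We keep at least $M$ slices that are $\rho$-far from each other and from $B$.

Since $k$ is continuous, so is $\Pi=(u_1,\dots,u_q)/u_0$. By (5), its $i$-th coordinate is within $1/4$ of $(x-x^0)_i/\ell$. By the Poincaré–Miranda theorem, on each slice $s$ the map $\Pi$ takes every value in the Euclidean ball $\mathbb B\subset\mathbb R^q$ of radius $1/2$ about the origin. Let $x_s(\xi)$ be the lexicographically least preimage of $\xi\in\mathbb B$, which is a Borel function of $\xi$.

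**Step 2: slopes at two scales agree.** Let $\psi$ be a polynomial on $[-1,1]$, extended by zero, with $\int t^i\psi(t)\,dt=\mathbb I[i=1]$ for $0\le i\le q$. Put $\psi_\eta(t)=\eta^{-2}\psi(t/\eta)$. For a unit vector $\theta\in\mathbb R^q$ and $a\in\mathbb R$, define the slope functional
$$\Lambda_s^\eta(v)=\int_{\mathbb B}\psi_\eta(\theta\cdot\xi-a)\,\frac{v(x_s(\xi))}{u_0(x_s(\xi))}\,d\xi.$$
Let $F_s(\xi)=k_B(x_s(\xi),\cdot)/u_0(x_s(\xi))$ on $\mathbb B$, and $F_s=0$ elsewhere. Then $\|F_s(\xi)\|_B\le2\kappa$, and $\Lambda_s^\eta-\Lambda_s^{\eta'}$ is represented in $\langle\cdot,\cdot\rangle_B$ by
$$Z_s(\theta,a)=\int(\psi_\eta-\psi_{\eta'})(\theta\cdot\xi-a)\,F_s(\xi)\,d\xi.$$
Its Fourier transform in $a$, at frequency $\tau$, is $(\hat\psi_\eta-\hat\psi_{\eta'})(-\tau)\,\hat F_s(\tau\theta)$.

The moment conditions give $|\hat\psi(\tau)+i\tau|\le C\min(|\tau|,|\tau|^{q+1})\le C|\tau|^{(q-1)/2}$. Since $\hat\psi_\eta(\tau)=\hat\psi(\eta\tau)/\eta$,
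$$|\hat\psi_\eta(\tau)-\hat\psi_{\eta'}(\tau)|^2\le C\eta'^{\,q-3}|\tau|^{q-1}.$$
The factor $|\tau|^{q-1}$ is the Jacobian of polar coordinates. Plancherel's theorem for Hilbert-valued functions, in $\mathbb R$ and then in $\mathbb R^q$, therefore gives
$$\int_{S^{q-1}}\int_{\mathbb R}\|Z_s(\theta,a)\|_B^2\,da\,d\theta\le C\eta'^{\,q-3}\kappa^2.$$
Average over slices and apply Markov's inequality. We obtain one pair $(\theta,a)$ with $|a|\le1/4$ for which at least three quarters of the slices have $\|Z_s\|_B\le C\kappa\eta'^{(q-3)/2}$. Fix this pair and call these slices *good*. For a good slice and every $v\in\mathcal H$,
$$|\Lambda_s^\eta(v)-\Lambda_s^{\eta'}(v)|\le Cc_1^{(q-3)/2}\,\|v\|_B/R.\tag{7}$$

Put $u=\sum_{i=1}^q\theta_iu_i-au_0$. Then $\|u\|_B\le CR$ and $(u/u_0)(x_s(\xi))=\theta\cdot\xi-a$. So $\Lambda_s^\eta(u)$ equals the area of the section $\mathbb B\cap\{\theta\cdot\xi=a\}$, up to $O(\eta)$. Thus there is $c_0>0$, depending only on $q$, such that for small $c_1$,
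$$\Lambda_s^\eta(u)\ge3c_0.\tag{8}$$

**Step 3: a design that measures the slope.** The *slab* is $\{\xi\in\mathbb B:|\theta\cdot\xi-a|\le\eta\}$. Its images under the maps $x_s$ are the *slab points*. At these points $|u|\le2\eta$.

Start with $D_1=\emptyset$. While an unused good slice has a slab point with $\sigma_{B\cup D_1}>1$, add that point to $D_1$ and mark the slice as used. By (S), this stops with $|D_1|\le M/8$. Choose $N=\lfloor M/2\rfloor$ unused good slices, and let $\Lambda^\eta$ and $\Lambda^{\eta'}$ be the averages of their functionals.

In each chosen slice, independently draw $\xi_s$ uniformly from the slab. Put $z_s=x_s(\xi_s)$ and
$$\nu_s=\operatorname{vol}(\text{slab})\,\psi_\eta(\theta\cdot\xi_s-a)/u_0(z_s).$$
Then $|\nu_s|\le C/\eta$. The random functional $v\mapsto\nu_sv(z_s)$ has mean $\Lambda_s^\eta$. Its norm with respect to $\|\cdot\|_{B\cup D_1}$ is at most $C/\eta$, because $\sigma_{B\cup D_1}(z_s)\le1$. Variances add in a Hilbert space, so some outcome satisfies
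$$\Big|\Lambda^\eta(v)-\frac1N\sum_s\nu_sv(z_s)\Big|\le\frac{C}{\eta\sqrt N}\|v\|_{B\cup D_1}\qquad\text{for all }v\in\mathcal H.$$
Let $D$ consist of $D_1$ and these points $z_s$, so that $|B\cup D|\le M$. Cauchy–Schwarz and $\lambda'\le1$ give
$$|\Lambda^\eta(v)|\le\frac{C}{\eta\sqrt M}\|v\|_{B\cup D}=\frac{C}{C_1R}\|v\|_{B\cup D}.\tag{9}$$

**Step 4: the posterior overshoots.** Let $v$ be the posterior mean for data equal to $u$ on $D$ and to $0$ on $B$. By (1), $\langle u-v,g\rangle_{B\cup D}=\langle u,g\rangle_B$ for all $g\in\mathcal H$. Taking $g=u-v$ gives $\|u-v\|_{B\cup D}\le\|u\|_B\le CR$, and hence $\|v\|_B\le CR$.

For large $C_1$, (9) gives $|\Lambda^\eta(u-v)|\le c_0$. For small $c_1$, (7) gives $|\Lambda^\eta(v)-\Lambda^{\eta'}(v)|\le c_0$. With (8), this shows $\Lambda^{\eta'}(v)\ge c_0$. On the other hand, $|\Lambda^{\eta'}(v)|\le C\sup_Q|v|/\eta'$. So some $x\in Q$ has $|v(x)|\ge c\eta'$.

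The points of $D$ lie on distinct slices. Place a smooth bump of radius $\rho/2$ and height $c\rho^\alpha u(z)/\eta$ at each $z\in D$. For small $c$, the sum $f$ of these bumps belongs to $\mathcal F_\alpha$, vanishes on $B$, and has $|f|\le\kappa$. By linearity, $\mu_{B\cup D}[f]=c\rho^\alpha v/\eta$. Property (V) at $x$ now gives
$$c\rho^\alpha\eta'/\eta\le|f(x)|+\sigma_{B\cup D}(x)+\delta\le3\kappa.$$
Substituting the values of $\rho$, $\eta$ and $\eta'$ yields (6). ∎

#### Proof of Theorem 3

Repeatedly add a point of deviation greater than $4\delta$. By (S), this stops at a design $B_0$ with $|B_0|\le M/4$ and $\sigma_{B_0}\le4\delta$ everywhere. By (V),
$$|f-\mu_{B_0}[f]|\le5\delta\qquad(f\in\mathcal F_\alpha).\tag{10}$$

**(a)** If no horizon and tuning allow $\delta=1/100$, we are done. Otherwise, apply (10), for one such horizon and tuning, to the constant 1 and to the centered coordinate functions. This gives $u_0,\dots,u_4$ in the RKHS of $k$ that satisfy (5) on $Q=[0,1]^d$. Fix these functions for good, and let $R_0$ be their largest norm for the original kernel $k$.

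Now take any horizon and tuning. Apply Lemma 3 with $q=4$, $B=\emptyset$, $R=R_0/\bar\beta$ and $\kappa=\bar\beta\max_x\sqrt{k(x,x)}\ge7/8$. The product $\kappa R$ does not depend on the horizon or the tuning. Hence $M^{1/2-\alpha/(d-4)}\le C(k,\alpha)$. The exponent is positive, so $M$ is bounded, and $\delta\ge1/(2M)\ge c(k,\alpha)$.

**(b)** Here constants may depend on $k_0$. The RKHS of $k_0$ contains every function whose Fourier transform is bounded and compactly supported. Such functions approximate affine functions uniformly on a unit cube. After rescaling, we obtain (5) on a cube of side $h$, with $B=\emptyset$ and $\kappa R\le C$. Lemma 3 gives $hM^{1/2-1/(d-4)}\le C$.

A product of sinc functions equals 1 at any chosen point of $h\mathbb Z^d$, vanishes at the others, and has norm at most $C/\bar\beta\le C'$. By (1), each grid point has deviation greater than some $c\in(0,1)$ given all the others. If $\delta\le c/2$, then (S) gives $h^{-d}\le M$. Therefore $M^{1/2-1/(d-4)-1/d}\le C$. The exponent is at least $1/42$, so $M$ is again bounded.

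**(c)** We may assume $\delta\le1/600$. Put $\ell=150\delta$. By pigeonhole, some open cube of side $4\ell$ in $[0,1]^d$ contains at most $C\ell^dM$ points of $B_0$. Let $Q$ be the concentric cube of side $2\ell$, with center $x^0$. Let $\chi$ be the cutoff that decreases linearly in the sup norm from 1 on $Q$ to 0 outside the larger cube.

The functions $f_0=\ell\chi/3$ and $f_i=(x-x^0)_i\chi/3$ belong to $\mathcal F$. By (10), the functions $u_i=3\mu_{B_0}[f_i]/\ell$ satisfy (5). By (1) and $\lambda'\ge1/16$,
$$\|\mu_{B_0}[f_i]\|_{B_0}^2\le16\sum_{z\in B_0}f_i(z)^2\le C\ell^{d+2}M.$$
So Lemma 3 applies with $B=B_0$, $\kappa=\ell$ and $R=C\sqrt{\ell^dM}$. It gives
$$\ell M^{\frac12-\frac1{d-q}}\le C\big(\ell^{1+d/2}M^{1/2}\big)^{\frac{q-1}{q-3}},$$
that is, $\ell\ge cM^{-\gamma_d}\ge cT^{-\gamma_d}$.

Since $(d-q)(q-1)\ge d(d-2)/4$, we have $\gamma_d<8/d^2$. This is less than $1/(d+2)$ for $d\ge10$. For $d=7,8,9$, the values of $\gamma_d$ are $8/75$, $5/56$ and $3/40$, and each is less than $1/(d+2)$. ∎

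### 2.4 Softening by averaging posteriors

Theorem 3 rules out continuous kernels, but it does not rule out continuous indices. For $\omega\in[0,1]^d$, partition $[0,1]^d$ at each depth $j\ge1$ by the shifted grid $\omega+2^{-j}\mathbb Z^d$. This gives a tree with $K=3^d$. Let $\mu_t^\omega,\sigma_t^\omega$ be its posterior with $\lambda=1$, take $\beta_t$ from Theorem 1, and put
$$U_t(x)=\int\big(\mu_t^\omega(x)+\beta_t\sigma_t^\omega(x)\big)\,d\omega.$$

**Proposition 1.** *The index $U_t$ is continuous. Using it as the score in Algorithm 1 gives $\mathbb ER_T\le\operatorname{polylog}(T)\,\Psi_T$, where $\Psi_T$ refers to the dyadic tree.*

*Proof.* Fix $x$. For almost every $\omega$, the point $x$ is interior to all of its regions, so $\mu_t^\omega$ and $\sigma_t^\omega$ are continuous at $x$. Dominated convergence shows that $U_t$ is continuous.

Let $\xi_t=\int\sup_x(|f-\mu_t^\omega|-\beta_t\sigma_t^\omega)_+\,d\omega$. By Claim 1(1), the integrand is at most $2+\max_{i<t}|\epsilon_i|$. Theorem 1(a) and Cauchy–Schwarz then give $\mathbb E\xi_t=O(\sqrt{\log(t+1)}/t)$.

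If the default is played, then $r_t\le\xi_t+1/t$. Otherwise $r_t\le2\xi_t+3\beta_T\int\sigma_t^\omega(x_t)\,d\omega$. The shifts with $6\beta_T\sigma_t^\omega(x_t)<r_t$ contribute at most $r_t/2$ to the right side, so
$$r_t\le4\xi_t+6\beta_T\int\sigma_t^\omega(x_t)\,\mathbb I[r_t\le6\beta_T\sigma_t^\omega(x_t)]\,d\omega.$$
Sum over $t$ and apply Lemma 2(b) for each $\omega$. A shift increases each $N_j$ by a factor of at most $3^d$. ∎

**Remark 1.** Averaging the *kernels* of these same trees gives a continuous kernel, for which GP-UCB has linear regret when $d\ge7$. So the order of averaging and conditioning separates near-optimal regret from linear regret. These two orders also distinguish Mondrian forests from the Mondrian kernel [21].

## 3 Conclusion

A GP posterior can replace the confidence terms and refinement rules of a contextual Lipschitz bandit algorithm, as [1] suggested. With a tree kernel, even uninflated posterior sampling attains the zooming exponent. The discontinuities of the kernel cannot be removed when $d\ge7$, so softening must come after conditioning.

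The lower bound uses offers that change over time and a kernel chosen before play. It does not cover a fixed arm set, independent and identically distributed contexts, or kernels and widths fitted to the data. We leave open dimensions two to six, and whether Theorem 3(c) can be raised to linear regret. We also do not know whether the factor $T^\varepsilon$ in Theorem 2 can be made polylogarithmic.
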